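# Near-Optimal Resilience of Traffic Networks under Non-Equilibrium Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Li and Zhu showed that a navigation system running mirror descent (MD) with learning rate $t^{-1-\beta}$, $-\frac12<\beta<0$, recovers from one informational attack with potential loss $\tilde{\mathcal O}(T^{\beta})$. We prove that the same algorithm recovers faster. Under their assumptions, the current flow has loss $\tilde{\mathcal O}(T^{2\beta}+T^{-1-\beta})$, which is $\tilde{\mathcal O}(T^{-2/3})$ at $\beta=-\frac13$. For the entropic mirror map and smooth mean latencies, the empirical flow has loss $\tilde{\mathcal O}(T^{2\beta})$, even against an adaptive attacker who may strike in every round. At $\beta=-\frac12$ the loss is $\mathcal O((b+\log(T/\delta))^2/T)$ with probability $1-\delta$, where $b$ is the total size of the attack. Neither uniqueness of the equilibrium nor strict complementarity is needed. A two-link case study shows that no method improves on the order $1/T$, and that the factor $b^2$ is sharp for MD.

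## I. Introduction

Intelligent Navigation Systems (INS) route traffic using flow reports that they cannot fully verify. An attacker who forges these reports can drive the network away from its Wardrop equilibrium. The operator then needs to know how many rounds the system takes to return.

Pan, Li and Zhu [1] made this question precise through the *Wardrop Non-Equilibrium Solution* (WANES). Their Theorem 1 shows that, with probability $1-\delta$, the first $T$ post-attack flows of MD stay within squared distance $\mathcal O(\log(T/\delta))$ of the equilibrium set. Their Proposition 1 deduces a potential loss of $\mathcal O(T^\beta\log^{3/2}(T/\delta))$ for a weighted average of these flows.

The order $T^{-1/2}$ is the limit for general stochastic convex problems. A traffic network has more structure, because its potential is curved in the edge flows. This curvature is not directly available to MD. The potential is flat along many path-flow directions, and equilibria usually lie on the boundary, where the entropic geometry is singular. We show that MD benefits from the curvature nonetheless.

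| Result | Mirror map | Attack | Measured flow | Loss |
|---|---|---|---|---|
| [1] | general | one strike | weighted average | $\tilde{\mathcal O}(T^\beta)$, $\beta>-\frac12$ |
| Theorem 1, $\beta=-\frac13$ | general | one strike | current flow | $\tilde{\mathcal O}(T^{-2/3})$ |
| Theorem 2, $\beta=-\frac12$ | entropy | repeated, adaptive | empirical flow | $\tilde{\mathcal O}(T^{-1})$ |

Theorem 1 needs no assumption beyond those of [1], and it replaces their growing distance bound by a decaying one. Theorem 2 is our main result. It adds a smoothness condition that the usual Bureau of Public Roads (BPR) latencies satisfy. Both rates are sharp up to logarithms.

**Outline of this paper.** Section II reviews earlier work and Section III fixes the model. Section IV states the upper bounds, and Section V gives lower bounds on a two-link network. The proofs are in the Appendix.

## II. Related Work

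No-regret routing was studied by Blum et al. [3]. Vu et al. [4] obtained the rates $T^{-2}$ for static latencies and $T^{-1/2}$ for random ones. The framework of [1] was extended to delay attacks in [2].

For general convex objectives, Liu and Zhou [6] proved an $\tilde{\mathcal O}(T^{-1/2})$ high-probability bound for the last iterate of MD, using the moving comparator of Zamani and Glineur [5]. Li et al. [7] separated the two logarithms in that bound for Euclidean steps. Our Lemma 3 adapts these arguments. Azizian et al. [8] related last-iterate rates to a comparison between the Bregman divergence and the norm, an idea we also use. Their bounds are local, concern an isolated solution, and are slower than $T^{-1/2}$ in divergence for the entropy at the boundary.

Fast rates through averaging go back to Polyak and Juditsky [9], whose summation by parts we use. Bach [10] proved a finite-time version for unconstrained logistic regression. Two results with constraints are closest to Theorem 2.

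- Duchi and Ruan [11] prove asymptotic normality of Euclidean dual averaging, assuming a unique solution and strict complementarity.
- Flammarion and Bach [12] allow general geometries and also work with the dual iterates. They require a quadratic objective, which here means affine latencies. Their $\mathcal O(1/T)$ bound is on an expected squared distance, and under constraints their general bound on the objective is $\mathcal O(T^{-1/2})$.

Theorem 2 bounds the objective itself, in finite time, for nonlinear latencies and degenerate equilibria, and under attack. After a single strike, the order $1/T$ can also be reached by changing the algorithm to a multi-stage Euclidean method [13]. Our result concerns unmodified MD, with a learning rate that uses no knowledge of the network, the horizon or the attack size.

The proof uses the description of entropic learning by cumulative costs (see, e.g., [14]). Approximate dual solutions of logarithmic size appear in maximum-entropy problems [15], and comparators of that size appear in logistic regression [16]. We also need such solutions to be Lipschitz in the attack, which we derive from a classical property of weighted least squares [17].

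## III. Problem Formulation

### A. Preliminary: Mean Wardrop Equilibrium

A finite directed network has edge set $\mathcal E$ and origin–destination (OD) pairs $\mathcal W$. Pair $w$ has demand $m_w>0$ and a set $\mathcal P_w$ of simple paths. Put $\mathcal P=\bigcup_w\mathcal P_w$ and $\bar M=\sum_w m_w$, and discard edges that lie on no path. Let $\Lambda$ and $\Gamma$ be the edge–path and OD–path incidence matrices. The feasible path flows form the polytope $\Delta=\{\mu\ge0:\Gamma\mu=m\}$.

In the random state $\omega$, edge $e$ with load $x$ has latency $l_e(x,\omega)\ge0$, with mean $\bar l_e(x)$. The path latencies are $\ell(\mu,\omega)=\Lambda^\top l(\Lambda\mu,\omega)$. Unmarked norms are Euclidean.

**Assumption 1.** The latencies are measurable and bounded on $[0,\bar M]\times\Omega$. Each $\bar l_e$ is $L_0$-Lipschitz and differentiable, with $\bar l_e'(x)>0$ for $x>0$ and $\bar l_e(0)+\bar l_e'(0)>0$.

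We write $G$ for a common bound on $\|l\|$ and $\|\ell\|$.

*Remark.* The hypotheses of [1] imply Assumption 1. There each $l_e(\cdot,\omega)$ is $L_0$-Lipschitz with positive derivative, and these properties pass to the mean by dominated convergence. Moreover $\|\ell\|^2\le A\phi^*+B$ at equilibrium in their notation, and $\phi^*$ must be finite for their constants to be finite. Lipschitz continuity then bounds the latencies on $[0,\bar M]$. Assumption 1 also admits the standard BPR latency $t_e(1+\alpha(x/C_e)^4)$, whose derivative vanishes at zero.

The set $\boldsymbol\mu^*$ of *mean Wardrop equilibria* consists of the minimizers over $\Delta$ of the mean Beckmann potential
$$\Phi(\mu)=\sum_e\int_0^{(\Lambda\mu)_e}\bar l_e(x)\,dx .$$
Let $f=\Phi-\min_\Delta\Phi$ be the *loss*, and let $d(\mu,\boldsymbol\mu^*)$ be the squared distance from $\mu$ to $\boldsymbol\mu^*$. The potential is strictly convex in the edge flow, so $\boldsymbol\mu^*=\{\mu\in\Delta:\Lambda\mu=q^*\}$ for a unique $q^*$.

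Put $l^*=\bar l(q^*)$ and $J=\{e:\bar l_e'(q_e^*)>0\}$. For $e\in J$, the difference quotient of $\bar l_e$ at $q_e^*$ extends to a positive continuous function on $[0,\bar M]$. Hence there is $\kappa>0$ with
$$(\bar l_e(x)-l_e^*)(x-q_e^*)\ge\kappa(x-q_e^*)^2\qquad(e\in J,\ 0\le x\le\bar M).\tag{1}$$
For $e\notin J$ we have $q_e^*=0$ and $l_e^*>0$. Let $\tau=\min_{e\notin J}l_e^*$, with $\tau=1$ if $J=\mathcal E$.

### B. Mirror Descent and Wardrop Non-Equilibrium

In round $t$ the INS assigns the flow $\mu^t$ and receives a report $\tilde\mu^t$ of it. The two agree unless the attacker intervenes. A fresh independent state $\omega^t$ is drawn, and the INS updates
$$\mu^{t+1}=\arg\min_{\mu\in\Delta}\ \eta_t\langle\mu,\ell^t\rangle+D_\Psi(\mu,\tilde\mu^t),\qquad \ell^t=\ell(\tilde\mu^t,\omega^t).\tag{2}$$
Here $D_\Psi$ is the Bregman divergence of a $\sigma$-strongly convex mirror map. As in [1], $\Psi$ is either *regular*, meaning continuously differentiable on $\Delta$, or the *entropy* $\sum_p(\mu_p\log\mu_p-\mu_p)$, for which $\sigma=1/\bar M$. Throughout,
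$$\eta_t=\eta_1t^{-1-\beta},\qquad -\tfrac12\le\beta<0,$$
with any $\eta_1>0$. We write $S_t=\sum_{k\le t}\eta_k$ and $Q_t=\sum_{k\le t}\eta_k^2$, so that $Q_t\le\eta_1^2\log(3t)$.

The framework of [1] judges a trajectory through a measurement function. We consider the current flow $\mu^T$, the empirical flow $\hat\mu^T=\frac1T\sum_{t\le T}\mu^t$, and the weighted average $\bar\mu^T=S_T^{-1}\sum_{t\le T}\eta_t\mu^t$.

**Definition 1** (after [1]). Fix a measurement. The post-attack trajectory is an *$(r,\delta)$-WANES*, and the INS is *$(r,T,\delta)$-resilient*, if the measured flow at time $T$ has loss at most $r$ with probability at least $1-\delta$.

The resilience bound of [1] concerns $\bar\mu^T$. That average gives so much weight to the forged flow that its loss can be of order $T^\beta$, by Proposition 3(e). A faster rate therefore requires another measurement.

### C. Resilience to Informational Attacks

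The *first strike* is the attack of [1]. It replaces an equilibrium $\mu^0\in\boldsymbol\mu^*$ by a flow $\mu^\dagger\in\Delta$ with $a^\dagger=D_\Psi(\mu^0,\mu^\dagger)<\infty$. As in [1], rounds are counted from this strike, so $\mu^1=\mu^\dagger$.

For the entropy, finiteness means $\operatorname{supp}\mu^0\subseteq\operatorname{supp}\mu^\dagger$, and MD runs on the face of $\Delta$ supported on $\operatorname{supp}\mu^\dagger$. In this case define
$$b(\mu)=\max_{p:\,\mu^0_p>0}\log(\mu_p^0/\mu_p)\ge0,\qquad b^\dagger=b(\mu^\dagger).$$
Let $\mu^0_{\min}$ be the smallest positive entry of $\mu^0$. Every term of $D_\Psi(\mu^0,\mu)=\sum_p[\mu^0_p\log(\mu^0_p/\mu_p)-\mu^0_p+\mu_p]$ is nonnegative, and both flows have mass $\bar M$. Therefore
$$D_\Psi(\mu^0,\mu)/\bar M\le b(\mu)\le1+D_\Psi(\mu^0,\mu)/\mu^0_{\min}.\tag{3}$$

For the entropy we also allow *follow-up strikes*, a form of the dynamic attack left open in [1]. In each round the attacker, who knows the past but not $\omega^t$, chooses $h^t\in\mathbb R^{\mathcal P}$ and reports
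$$\tilde\mu^t_p=m_w\frac{\mu_p^t\exp(h_p^t)}{\sum_{p'\in\mathcal P_w}\mu_{p'}^t\exp(h_{p'}^t)},\qquad p\in\mathcal P_w.\tag{4}$$
The only restriction is a deterministic budget: $\sum_{t\le T}\|h^t\|_\infty\le B_T$ for all $T$. The INS neither detects these strikes nor resets its learning rate. A *single strike* is the case $B_T\equiv0$.

## IV. Resilience Analysis

Assumption 1 is in force from now on. The letter $C$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on $\Lambda,\Gamma,m,G,L_0,\kappa,\tau,\eta_1$ and $\Psi$.

### A. Resilience with General $\Psi$

We begin by comparing the loss with the error in the edge flow.

**Lemma 1.** For $\mu\in\Delta$ let $z=\Lambda\mu-q^*$ and $g=\langle l^*,z\rangle$. Then $g\ge0$, and
$$g+\|z\|^2\le Cf(\mu),\qquad f(\mu)\le C(g+\|z_J\|^2).\tag{5}$$
There is also an equilibrium $\pi(\mu)$, lying coordinatewise between $\mu$ and $\mu^0$, with $\|\pi(\mu)-\mu\|_1^2\le Cf(\mu)$.

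The next lemma is the usual MD estimate, with the attack included.

**Lemma 2.** With probability at least $1-\delta$, for all $t\ge1$,
$$D_\Psi(\mu^0,\mu^{t+1})+\frac12\sum_{k\le t}\eta_kf(\tilde\mu^k)\le a^\dagger+C\big(B_t+Q_t+\log(1/\delta)\big).$$

To improve on it, we compare the flow at time $t$ with an equilibrium near the flow at time $t/2$.

**Lemma 3.** Consider a single strike. Fix $t$ and put $s=\lceil t/2\rceil$. With probability at least $1-\delta$,
$$f(\mu^t)\le\frac{2D_\Psi(\pi(\mu^s),\mu^s)}{t\eta_t}+C\eta_t\log\frac{3t}\delta .$$

The divergence on the right is controlled by $\sqrt{f(\mu^s)}$, so the estimate can be iterated.

**Theorem 1.** After a single strike, with probability at least $1-\delta$, for all $t\ge1$,
$$d(\mu^t,\boldsymbol\mu^*)+f(\mu^t)\le Cr_t,\qquad r_t:=K_t^2\,t^{2\beta}+t^{-1-\beta}\log\frac{3t}\delta .$$
For regular $\Psi$, $K_t=1$. For the entropy, $K_t=a^\dagger+Q_t+\log(3/\delta)$, and $C$ may also depend on $\mu^0_{\min}$.

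**Proposition 1 (Resilience of MD).** Let $-\frac12<\beta<0$. After a single strike, the INS is $(Cr_T,T,\delta)$-resilient for both the current and the empirical flow. Here $C$ is as in Theorem 1 and may also depend on $\beta$.

In this range $K_t$ is bounded in $t$, and both exponents $2\beta$ and $-1-\beta$ are smaller than $\beta$. The rate of [1] is therefore improved for each of these learning rates. The choice $\beta=-\frac13$ gives $\mathcal O(T^{-2/3}\log T)$.

### B. Resilience with Bounded Repeated Attacks

Now let $\Psi$ be the entropy. The term $t^{-1-\beta}$ in Theorem 1 comes from random fluctuations. We show that they cancel in the empirical flow.

**Assumption 2.** There is $L_1$ such that, for $e\in J$ and $0\le x\le\bar M$,
$$|\bar l_e(x)-l_e^*-\bar l_e'(q_e^*)(x-q_e^*)|\le L_1(x-q_e^*)^2.$$

This holds whenever the mean latencies have Lipschitz derivatives. In particular it holds for the quartic BPR latency and for the BPR variant used in [1].

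For $\theta\in\mathbb R^{\mathcal E}$ and $h\in\mathbb R^{\mathcal P}$, define the logit flow
$$\nu_p(\theta,h)=\frac{m_w\,\mu_p^\dagger\exp(h_p-(\Lambda^\top\theta)_p)}{Z_w(\theta,h)},\qquad Z_w(\theta,h)=\sum_{p'\in\mathcal P_w}\mu_{p'}^\dagger\exp(h_{p'}-(\Lambda^\top\theta)_{p'}),$$
where $p\in\mathcal P_w$. By (2) and (4),
$$\tilde\mu^t=\nu(\theta_t,H_t),\qquad\theta_t=\sum_{k<t}\eta_k\,l(\Lambda\tilde\mu^k,\omega^k),\qquad H_t=\sum_{k\le t}h^k.\tag{6}$$

The attacker thus acts on paths, while learning acts only on edges. The next lemma shows that an edge toll can nonetheless almost cancel any attack, as far as edge flows are concerned. Let
$$N=\begin{pmatrix}\Lambda^\top&\Gamma^\top\\ \mathrm{Id}&0\end{pmatrix},\qquad\chi=\max_I\|N_I^{-1}\|_{\infty\to2},$$
where $N_I$ ranges over the invertible matrices formed by $n=|\mathcal E|+|\mathcal W|$ rows of $N$. The number $\chi$ depends only on the incidence matrices.

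**Lemma 4 (Compensating tolls).** For each $\varepsilon\in(0,1)$ there is a map $\vartheta:\mathbb R^{\mathcal P}\to\mathbb R^{\mathcal E}$ such that, for all $h$ and $h'$:

1. $\|\vartheta(h)-\vartheta(h')\|\le\chi\|h-h'\|_\infty$;
2. $\|\vartheta(0)\|\le\chi\max\{b^\dagger,\log(1/\varepsilon)\}$;
3. $\|\Lambda\nu(\vartheta(h),h)-q^*\|\le\varepsilon\big(\|\Lambda\mu^\dagger-q^*\|+\|\vartheta(h)\|\big)$.

Using these tolls as a moving comparator, we show that $\theta_t-S_{t-1}l^*$ stays small on $J$: its size is at most of the order of the attack plus a logarithm. To first order, its increments are the edge-flow errors times $\eta_t\bar l_e'(q_e^*)$, plus noise. The errors must therefore cancel over time.

**Theorem 2.** Let $\Psi$ be the entropy and let Assumptions 1 and 2 hold. Against every attacker of Section III-C, with probability at least $1-\delta$, for all $T\ge1$,
$$d(\hat\mu^T,\boldsymbol\mu^*)+f(\hat\mu^T)\le C\Big(b^\dagger+B_T+\log\frac{3T}\delta\Big)^2T^{2\beta}.$$
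The constant depends only on $\Lambda,\Gamma,m,G,L_0,L_1,\kappa,\tau$ and $\eta_1$.

The constant does not involve the smallest equilibrium path flow. Nor does it involve the margin by which unused paths are slower than used ones, and that margin may be zero.

Two first strikes are singled out in [1]. The `Unif` strike sets $\mu_p^\dagger=m_w/|\mathcal P_w|$. A `Supp` strike is any strike with $\gamma:=\min\{\mu_p^\dagger:\mu_p^0>0\}>0$.

**Proposition 2.** In the setting of Theorem 2, let $\eta_t=\eta_1/\sqrt t$ and $P=\max_w|\mathcal P_w|$. The INS is $(r,T,\delta)$-resilient for the empirical flow, with
$$r_{\mathtt{Unif}}=\frac CT\Big(B_T+\log\frac{3PT}\delta\Big)^2,\qquad r_{\mathtt{Supp}}=\frac CT\Big(B_T+\log\frac{3\bar MT}{\gamma\delta}\Big)^2 .$$
In particular, it recovers whenever $B_T=o(\sqrt T)$.

For a single strike, the corresponding thresholds in [1] are $\tilde{\mathcal O}(T^\beta\log P)$ and $\tilde{\mathcal O}(T^\beta/\gamma)$, with $\beta>-\frac12$.

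*Remark.* The constant grows with $\chi$. Hadamard's inequality gives $\chi\le n^{n/2+1}$, and $\chi\le n^{3/2}$ when $N$ is totally unimodular, as it is for parallel links. We do not claim a polynomial bound for all networks. Lemma 2 always gives the slower bound $f(\hat\mu^T)\le C(b^\dagger+B_T+\log(3T/\delta))T^\beta$, with a constant free of $\chi$.

## V. Case Study

We test the bounds analytically on two parallel links with unit demand and latencies
$$l_1(x,\omega)=x+2+\omega,\qquad l_2(y)=y+1,\qquad\omega\in[-2,1].$$
Both assumptions hold. We identify a flow with the load $x$ on link 1. The latency difference is then $2x+\omega$, and $\Phi'(x)=2x+\mathbb E\omega$.

**Proposition 3.** Unless stated otherwise, the attack is a single `Unif` strike. The constants $c>0$ do not depend on $T$.

- **(a)** Let $\delta<\frac18$ and $T\ge\log\frac1{8\delta}$. For every rule that computes a flow from $\omega^1,\dots,\omega^T$, there is a law of $\omega$ under which its loss is at least $\log(\frac1{8\delta})/(64T)$ with probability at least $2\delta$.
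- **(b)** Let $\omega\equiv1$, $\Psi$ the entropy, $\beta=-\frac12$ and $b\ge2$. A single strike with $b^\dagger=b$ forces $f(\hat\mu^T)\ge\frac12\min\{1,b^2/(144\eta_1^2T)\}$. So does a `Unif` strike with a suitable follow-up of budget $b$.
- **(c)** Let $\omega\equiv0$ and $\Psi$ the entropy. Then $f(\mu^T)$ and $f(\hat\mu^T)$ are at least $cT^{2\beta}$.
- **(d)** Let $\omega=\pm\frac12$ with equal probabilities, $\Psi=\frac12\|\cdot\|^2$, $\eta_1\le\frac12$ and $\beta\le-\frac13$. Then $\mathbb Ef(\mu^T)\ge\eta_T/64$, and $\mathbb Ef(\hat\mu^T)\ge c\eta_T/\log T$ for large $T$.
- **(e)** Let $\omega\equiv1$. For every $\Psi$, $f(\bar\mu^T)\ge cT^\beta$.

By (a), Theorem 2 at $\beta=-\frac12$ is optimal in $T$ among all methods, up to logarithms. By (b), its dependence on the attack is sharp for MD, and a budget of order $\sqrt T$ prevents recovery by time $T$. Parts (c) and (d) show that both exponents in Theorem 1 and Proposition 1 are needed. Part (d) also shows that Theorem 2 fails for projected gradient descent.

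## VI. Conclusions and Future Work

Entropic MD with learning rate $t^{-1/2}$ restores the empirical flow at the best possible order in $T$, up to logarithms. It also withstands repeated undetected strikes of total size $o(\sqrt T)$. Over the whole class of mirror maps, the best rate that a polynomial learning rate in our range guarantees is $\tilde\Theta(T^{-2/3})$. It remains open whether the factor $\log^2T$ in Theorem 2 can be removed, and which networks admit a constant polynomial in their size.

## Appendix

### A. Two Technical Lemmas

Let $\mathcal F_t$ contain everything determined before $\omega^t$ is drawn, including $h^t$.

**Lemma 5.** Let $X_k$ be $\mathcal F_{k+1}$-measurable with $\mathbb E[X_k\mid\mathcal F_k]=0$. Suppose that, given $\mathcal F_k$, it lies in an interval of length $2c_k$, where $c_k$ is $\mathcal F_k$-measurable. For fixed $\lambda>0$, with probability at least $1-\delta$,
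$$\sum_{k\le t}X_k\le\frac\lambda2\sum_{k\le t}c_k^2+\frac1\lambda\log\frac1\delta\qquad\text{for all }t.$$

*Proof.* By Hoeffding's lemma, $\exp\sum_{k\le t}(\lambda X_k-\lambda^2c_k^2/2)$ is a supermartingale. Apply Ville's maximal inequality. ∎

**Lemma 6** (see [17]). Let $\Pi$ be a nonnegative diagonal matrix with $N^\top\Pi N$ invertible. For every $y$, the vector $x=(N^\top\Pi N)^{-1}N^\top\Pi y$ satisfies $\|x\|\le\chi\|y\|_\infty$.

*Proof.* Let $N^{(i)}$ be $N$ with column $i$ replaced by $y$. For a set $I$ of $n$ rows, let $\Pi_I$ be the product of the corresponding diagonal entries. Cramer's rule and the Cauchy–Binet formula give
$$x_i=\frac{\det(N^\top\Pi N^{(i)})}{\det(N^\top\Pi N)}=\frac{\sum_I\Pi_I(\det N_I)^2\,(N_I^{-1}y_I)_i}{\sum_I\Pi_I(\det N_I)^2},$$
with sums over invertible $N_I$. So $x$ is a convex combination of the vectors $N_I^{-1}y_I$. ∎

### B. Resilience Analysis

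Write
$$z_t=\Lambda\tilde\mu^t-q^*,\qquad g_t=\langle l^*,z_t\rangle,\qquad\xi_t=l(\Lambda\tilde\mu^t,\omega^t)-\bar l(\Lambda\tilde\mu^t).$$
For $\mathcal F_t$-measurable $y_t$, Lemma 5 applies to $X_t=\langle y_t,\xi_t\rangle$ with $c_t=G\|y_t\|$. We also use the standard one-step inequality [19, Lemma 2.1]: for $y\in\Delta$ with $D_\Psi(y,\tilde\mu^t)<\infty$,
$$D_\Psi(y,\mu^{t+1})\le D_\Psi(y,\tilde\mu^t)+\eta_t\langle\ell^t,y-\tilde\mu^t\rangle+\frac{G^2\eta_t^2}{2\sigma}.\tag{7}$$

**Proof of Lemma 1.** First-order optimality gives $g\ge0$. We have
$$f(\mu)=g+\sum_e\int_{q_e^*}^{q_e^*+z_e}(\bar l_e(x)-l_e^*)\,dx,$$
and each integral is nonnegative. By (1) and the Lipschitz bound,
$$g+\tfrac\kappa2\|z_J\|^2\le f(\mu)\le g+\tfrac{L_0}2\|z\|^2 .$$
For $e\notin J$ we have $z_e\ge0$, so
$$\tau\sum_{e\notin J}|z_e|\le g-\langle l_J^*,z_J\rangle\le g+G\|z_J\|.$$
As $g$ is bounded on $\Delta$, this gives $\|z\|^2\le C(g+\|z_J\|^2)$, and (5) follows.

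Hoffman's theorem [18] states that the distance from a point to a nonempty polyhedron is at most a constant times the norm of its constraint violations. The constant depends only on the constraint matrix. Apply this to
$$\{y:\ \Lambda y=q^*,\ \ \Gamma y=m,\ \ \min(\mu,\mu^0)\le y\le\max(\mu,\mu^0)\}\subseteq\boldsymbol\mu^*.$$
This polyhedron contains $\mu^0$, and $\mu$ can violate only the constraint $\Lambda y=q^*$. The projection $\pi(\mu)$ of $\mu$ onto it therefore satisfies $\|\pi(\mu)-\mu\|_1\le C\|z\|$. Now use (5). ∎

**Proof of Lemma 2.** By (4), $|\log(\tilde\mu_p^t/\mu_p^t)|\le2\|h^t\|_\infty$ on the support. Hence
$$D_\Psi(\mu^0,\tilde\mu^t)\le D_\Psi(\mu^0,\mu^t)+2\bar M\|h^t\|_\infty,\qquad\|\tilde\mu^t-\mu^t\|_1\le4\bar M\|h^t\|_\infty.\tag{8}$$
For regular $\Psi$ this is trivial, since $h^t=0$. Convexity gives $\langle\ell^t,\mu^0-\tilde\mu^t\rangle\le-f(\tilde\mu^t)-\langle\xi_t,z_t\rangle$. Summing (7) with $y=\mu^0$ yields
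$$D_\Psi(\mu^0,\mu^{t+1})+\sum_{k\le t}\eta_kf(\tilde\mu^k)\le a^\dagger+C(B_t+Q_t)-\sum_{k\le t}\eta_k\langle\xi_k,z_k\rangle .$$
Apply Lemma 5 to $X_k=-\eta_k\langle\xi_k,z_k\rangle$. By (5), $c_k^2=G^2\eta_k^2\|z_k\|^2\le C_0\eta_kf(\tilde\mu^k)$ for a constant $C_0$. Taking $\lambda=1/C_0$ finishes the proof. ∎

**Proof of Lemma 3.** For $s\le k\le t$ put $W_k=\sum_{j=k}^t\eta_j$ and $\alpha_k=\eta_k/W_k$. Define
$$y_s=\pi(\mu^s),\qquad y_{k+1}=(1-\alpha_k)y_k+\alpha_k\mu^k,\qquad V_k=f(y_k)+\frac{D_\Psi(y_k,\mu^k)}{W_k}.$$
Let $s\le k<t$. Since $D_\Psi(\cdot,\mu^k)$ is $\sigma$-strongly convex and vanishes at $\mu^k$,
$$D_\Psi(y_{k+1},\mu^k)\le(1-\alpha_k)\Big[D_\Psi(y_k,\mu^k)-\frac{\sigma\alpha_k}2\|y_k-\mu^k\|^2\Big].$$
Insert this in (7) with $y=y_{k+1}$, and divide by $W_{k+1}=(1-\alpha_k)W_k$. Using $y_{k+1}-\mu^k=(1-\alpha_k)(y_k-\mu^k)$, we get
$$\frac{D_\Psi(y_{k+1},\mu^{k+1})}{W_{k+1}}\le\frac{D_\Psi(y_k,\mu^k)}{W_k}+\alpha_k\langle\ell^k,y_k-\mu^k\rangle-\frac{\sigma\alpha_k^2}{2\eta_k}\|y_k-\mu^k\|^2+\frac{G^2\eta_k^2}{2\sigma W_{k+1}}.$$
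By convexity,
$$f(y_{k+1})-f(y_k)\le\alpha_k(f(\mu^k)-f(y_k))\le-\alpha_k\langle\nabla\Phi(\mu^k),y_k-\mu^k\rangle .$$
Put $X_k=\alpha_k\langle\ell^k-\nabla\Phi(\mu^k),y_k-\mu^k\rangle$. Adding the last two displays gives
$$V_{k+1}\le V_k+X_k-\frac{\sigma\alpha_k^2}{2\eta_k}\|y_k-\mu^k\|^2+\frac{G^2\eta_k^2}{2\sigma W_{k+1}}.$$

Apply Lemma 5 with $c_k=G\alpha_k\|y_k-\mu^k\|$ and $\lambda=\sigma/(G^2\eta_s)$. The negative terms absorb $\frac\lambda2\sum c_k^2$, because $\eta_k\le\eta_s$. Also $\eta_s\le2\eta_t$ and $W_{k+1}\ge(t-k)\eta_t$. So, with probability at least $1-\delta$,
$$V_t\le V_s+C\eta_t\log(3t/\delta).$$
Finally, $f(y_s)=0$ and $W_s\ge t\eta_t/2$, while
$$V_t\ge f(\mu^t)-G\|y_t-\mu^t\|+\frac\sigma{2\eta_t}\|y_t-\mu^t\|^2\ge f(\mu^t)-\frac{G^2\eta_t}{2\sigma}.\qquad∎$$

**Proof of Theorem 1.** Apply Lemma 2 with $\delta/2$, and Lemma 3 with $\delta/(4t^2)$ for each $t$. All these events hold together with probability at least $1-\delta$. On their intersection we claim that
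$$D_\Psi(\pi(\mu^s),\mu^s)\le CK_s\sqrt{f(\mu^s)}\qquad\text{for all }s.\tag{9}$$

Write $\mu=\mu^s$ and $y=\pi(\mu)$. For regular $\Psi$ we have $D_\Psi(y,\mu)\le2\max_\Delta\|\nabla\Psi\|\,\|y-\mu\|$, and Lemma 1 gives (9).

For the entropy, $D_\Psi(y,\mu)=\sum_p\int_{\mu_p}^{y_p}\log(x/\mu_p)\,dx$. If $y_p>\mu_p$, then $y_p\le\mu_p^0$, so the $p$-th term is at most $b(\mu)(y_p-\mu_p)$. Otherwise it is at most $\mu_p-y_p$. Hence $D_\Psi(y,\mu)\le(1+b(\mu))\|y-\mu\|_1$. By (3) and Lemma 2, $1+b(\mu^s)\le CK_s$, so Lemma 1 again gives (9).

Now take $s=\lceil t/2\rceil$. Lemma 3, (9) and the inequality $ab\le a^2/4+b^2$ give a constant $C_0$ with
$$f(\mu^t)\le\tfrac14f(\mu^s)+C_0r_t .$$
For $t=1$ this gives $f(\mu^1)\le2C_0r_1$. For $t\ge2$ we have $s<t$ and $r_s\le2r_t$, so induction gives $f(\mu^t)\le2C_0r_t$. Lemma 1 then bounds the distance. ∎

**Proof of Proposition 1.** Theorem 1 covers the current flow. By convexity, $f(\hat\mu^T)\le\frac1T\sum_{t\le T}f(\mu^t)$. Both exponents in $r_t$ exceed $-1$, so $\sum_{t\le T}r_t\le CTr_T$. ∎

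**Proof of Lemma 4.** Put $\mu^\varepsilon=(1-\varepsilon)\mu^0+\varepsilon\mu^\dagger$ and $F(\theta,h)=\sum_wm_w\log Z_w(\theta,h)$. The function $F$ is smooth, it is convex in $\theta$, and $\nabla_\theta F=-\Lambda\nu$. Define
$$\vartheta(h)=\arg\min_\theta\ F(\theta,h)+\langle\Lambda\mu^\varepsilon,\theta\rangle+\tfrac\varepsilon2\|\theta\|^2 .$$
By strong convexity, $\vartheta(h)$ is the unique solution of
$$\Lambda\nu(\vartheta(h),h)=\Lambda\mu^\varepsilon+\varepsilon\vartheta(h).\tag{10}$$
It is smooth in $h$ by the implicit function theorem. Since $\Lambda\mu^\varepsilon-q^*=\varepsilon(\Lambda\mu^\dagger-q^*)$, item 3 follows.

For item 1, differentiate along a direction $\dot h$. Let $c_w$ be the derivative of $\log Z_w(\vartheta(h),h)$. The definition of $\nu$, the demand constraints and (10) give
$$\dot\nu=\operatorname{diag}(\nu)\,(\dot h-\Lambda^\top\dot\vartheta-\Gamma^\top c),\qquad\Gamma\dot\nu=0,\qquad\Lambda\dot\nu=\varepsilon\dot\vartheta .$$
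With $\Pi=\operatorname{diag}(\nu,\varepsilon\mathbf 1)$, these are the normal equations
$$N^\top\Pi N\begin{pmatrix}\dot\vartheta\\c\end{pmatrix}=N^\top\Pi\begin{pmatrix}\dot h\\0\end{pmatrix}.$$
The matrix $N^\top\Pi N$ is positive definite, because $\varepsilon>0$ and every OD pair has a path with $\nu_p>0$. Lemma 6 gives $\|\dot\vartheta\|\le\chi\|\dot h\|_\infty$. Integrating along a segment proves item 1.

For item 2, let $h_p^\varepsilon=\log(\mu_p^\varepsilon/\mu_p^\dagger)$ on $\operatorname{supp}\mu^\dagger$, and $h_p^\varepsilon=0$ elsewhere. Then $\nu(0,h^\varepsilon)=\mu^\varepsilon$, so $\vartheta(h^\varepsilon)=0$ by (10). Since $\log\varepsilon\le h_p^\varepsilon\le b^\dagger$, item 2 follows from item 1. ∎

**Proof of Theorem 2.** Fix $T$ and put $R=b^\dagger+B_T+\log(3T/\delta)$. Then $R\ge1$, $Q_T\le\eta_1^2R$ and $a^\dagger\le\bar MR$.

*Step 1: preliminary bounds.* By Lemmas 1 and 2, with probability at least $1-\delta$,
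$$\sum_{t\le T}\eta_t(g_t+\|z_t\|^2)\le CR.\tag{11}$$
Apply Lemma 5 to each coordinate of $\pm\eta_t\xi_t$ and of $\pm\xi_t$, and optimize $\lambda$. With probability at least $1-2\delta$, for a constant $C_1$,
$$\max_{t\le T}\Big\|\sum_{k\le t}\eta_k\xi_k\Big\|\le C_1R,\qquad\Big\|\sum_{t\le T}\xi_t\Big\|\le C\sqrt{TR}.\tag{12}$$
The estimates below are made on the event that (11) and (12) hold.

Take $\varepsilon=1/(2T^2)$ in Lemma 4. Put $\vartheta_t=\vartheta(H_t)$ for $t\le T$, $\vartheta_{T+1}=\vartheta_T$, and $j_t=\vartheta_{t+1}-\vartheta_t$. By items 1 and 2,
$$\max_t\|\vartheta_t\|\le2\chi R,\qquad\sum_{t\le T}\|j_t\|\le\chi R.\tag{13}$$
Let $\rho=(C_1+2\chi)R/\tau$, and define the $\mathcal F_t$-measurable vectors
$$u_t=\theta_t-\vartheta_t+(\rho-S_{t-1})\,l^*,\qquad1\le t\le T+1 .$$

*Step 2: a drift inequality.* Let $t\le T$. The map $\theta\mapsto-\Lambda\nu(\theta,H_t)$ is the gradient of a convex function, so it is monotone. By (6),
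$$\langle\theta_t-\vartheta_t,\ \Lambda\tilde\mu^t-\Lambda\nu(\vartheta_t,H_t)\rangle\le0 .$$
Using $\|\theta_t\|\le G\eta_1T$, item 3 of Lemma 4 and (13), we get
$$\langle\theta_t-\vartheta_t,z_t\rangle\le\|\theta_t-\vartheta_t\|\,\|\Lambda\nu(\vartheta_t,H_t)-q^*\|\le C(T+R)\frac R{T^2}\le\frac{CR^2}T .$$

Now let $e\notin J$. Since $q_e^*=0$, we have $z_{t,e}\ge0$ and $\bar l_e\ge l_e^*$ everywhere. By (12),
$$\theta_{t,e}-S_{t-1}l_e^*\ge\sum_{k<t}\eta_k\xi_{k,e}\ge-C_1R .$$
The choice of $\rho$ then gives $u_{t,e}\ge0$. Dropping these coordinates can only decrease $\langle u_t,z_t\rangle$. As $g_t\ge0$ and $S_t-S_{t-1}\le\eta_1$,
$$\langle u_{t,J},z_{t,J}\rangle\le\langle u_t,z_t\rangle\le\frac{CR^2}T+(\rho+\eta_1-S_t)\,g_t .$$
Multiply by $\eta_t$, sum, and use (11) together with $\rho+\eta_1\le CR$. For every $t\le T$,
$$\sum_{k\le t}\eta_k\langle u_{k,J},z_{k,J}\rangle\le CR^2-\sum_{k\le t}\eta_kS_kg_k.\tag{14}$$

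*Step 3: an energy estimate.* Let $A=\operatorname{diag}(\bar l_e'(q_e^*))_{e\in J}$, whose diagonal entries lie in $[\kappa,L_0]$. By Assumption 2,
$$u_{t+1,J}-u_{t,J}=\eta_t(Az_{t,J}+\zeta_t+\xi_{t,J})-j_{t,J},\qquad\|\zeta_t\|\le L_1\|z_t\|^2.\tag{15}$$
Put $v_t=A^{-1/2}u_{t,J}$ and $U=\max_{t\le T+1}\|v_t\|$. Expanding the square gives
$$\|v_{t+1}\|^2-\|v_t\|^2=2\eta_t\langle u_{t,J},z_{t,J}\rangle+2\langle A^{-1/2}v_t,\eta_t\zeta_t-j_{t,J}\rangle+2X_t+\|v_{t+1}-v_t\|^2,$$
where $X_t=\eta_t\langle A^{-1/2}v_t,\xi_{t,J}\rangle$. We bound the partial sums of the four terms.

- The first is controlled by (14).
- The second sums to at most $CRU$, by (11) and (13).
- For the third, apply Lemma 5 with $c_t=G\eta_t\|v_t\|/\sqrt\kappa$ and $\lambda=\kappa/(2G^2Q_T)$. Outside a further event of probability $\delta$, for all $t\le T$,
$$\sum_{k\le t}X_k\le\frac{U^2}4+\frac{2G^2Q_T}\kappa\log\frac1\delta\le\frac{U^2}4+CR^2 .$$
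- The fourth is at most $C(\eta_t^2+\|j_t\|^2)$, since the latencies are bounded. It sums to at most $CR^2$.

Also $\|v_1\|\le CR$. So, for all $0\le t\le T$,
$$\|v_{t+1}\|^2+2\sum_{k\le t}\eta_kS_kg_k\le CR^2+CRU+\tfrac12U^2 .$$
Maximizing over $t$ gives $U^2\le CR^2+CRU+U^2/2$, and hence $U\le CR$. Therefore
$$\max_{t\le T+1}\|u_{t,J}\|\le CR,\qquad\sum_{t\le T}\eta_tS_tg_t\le CR^2.\tag{16}$$

*Step 4: averaging.* Let $\hat z=\frac1T\sum_{t\le T}z_t$. Since $\beta\ge-\frac12$, we have $\eta_tS_t\ge t\eta_t^2\ge T\eta_T^2$ for $t\le T$. By (16),
$$\langle l^*,\hat z\rangle=\frac1T\sum_{t\le T}g_t\le\frac{CR^2}{(T\eta_T)^2}.\tag{17}$$
Next divide (15) by $\eta_t$ and sum:
$$TA\hat z_J=\sum_{t\le T}\frac{u_{t+1,J}-u_{t,J}}{\eta_t}+\sum_{t\le T}\frac{j_{t,J}}{\eta_t}-\sum_{t\le T}\zeta_t-\sum_{t\le T}\xi_{t,J}.$$
As $1/\eta_t$ is increasing, summation by parts bounds the norm of the first sum by $2\max_t\|u_{t,J}\|/\eta_T\le CR/\eta_T$. The second and third sums have norm at most $CR/\eta_T$, by (13) and (11). So does the fourth, by (12) and $\sqrt T\le\eta_1/\eta_T$. Thus
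$$\|\hat z_J\|\le\frac{CR}{T\eta_T}.\tag{18}$$
Since $T\eta_T=\eta_1T^{-\beta}$, inequalities (5), (17) and (18) give
$$f\Big(\frac1T\sum_{t\le T}\tilde\mu^t\Big)\le CR^2T^{2\beta}.$$
By (8) and the Lipschitz continuity of $\Phi$, passing from reported to assigned flows adds at most $CB_T/T\le CR^2T^{2\beta}$. Lemma 1 then bounds the distance.

This proves the bound for fixed $T$, with failure probability at most $4\delta$. Replace $\delta$ by $\delta/(8T^2)$, which at most triples $R$, and take a union bound over $T$. ∎

**Proof of Proposition 2.** For $p\in\mathcal P_w$ we have $\mu_p^0\le m_w$. Hence $b^\dagger\le\log P$ for `Unif`, and $b^\dagger\le\log(\bar M/\gamma)$ for `Supp`. Apply Theorem 2 with $\beta=-\frac12$. ∎

### C. Case Study

**Proof of Proposition 3.** Let $x_t$ be the load on link 1 in round $t$. The `Unif` strike sets $x_1=\frac12$, whatever the law of $\omega$.

**(a)** Put $\varepsilon^2=\log(\frac1{8\delta})/(16T)\le\frac1{16}$. Under $\mathbb P_\pm$, let $\omega=-\frac12$ with probability $\frac12\pm\varepsilon$, and $\omega=-\frac32$ otherwise. Then $f(x)=(x-\frac{1\mp\varepsilon}2)^2$. The Kullback–Leibler divergence between the two laws of the $T$ observations is
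$$\mathrm{KL}=2\varepsilon T\log\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2T .$$
For the output $x$ of any rule, the Bretagnolle–Huber inequality [20, Ch. 2] gives
$$\mathbb P_+(x\ge\tfrac12)+\mathbb P_-(x<\tfrac12)\ge\tfrac12\exp(-\mathrm{KL})\ge4\delta .$$
On each of these events, the loss under the corresponding law is at least $\varepsilon^2/4$.

**(b)** Here $f(x)=x+x^2$, and the equilibrium uses only link 2. A first strike that leaves $\exp(-b)$ on link 2 has $b^\dagger=b$. After `Unif`, the follow-up $h^1=(0,-b)$ reports at most $\exp(-b)$ on that link.

The latency difference is at most $3$, so step $t$ multiplies the load on link 2 by at most $\exp(3\eta_t)$. Since $S_{t-1}\le2\eta_1\sqrt{t-1}$ and $\exp(-b/2)<\frac12$, we have $x_t\ge\frac12$ whenever $t-1\le b^2/(144\eta_1^2)$. Now use $f(x)\ge x$.

**(c)** Here $f(x)=x^2$. The odds $o_t=(1-x_t)/x_t$ satisfy $o_tx_t\le1$. Hence
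$$o_{t+1}=o_t\exp(2\eta_tx_t)\le o_t+2\exp(2\eta_1)\,\eta_t .$$
So $x_t\ge(2+2\exp(2\eta_1)S_T)^{-1}$ for all $t\le T$. Finally, $S_T\le\eta_1T^{-\beta}/|\beta|$.

**(d)** Again $f(x)=x^2$, and the update is $x_{t+1}=((1-\eta_t)x_t\pm\eta_t/4)_+$ with a fair sign. For $a,s\ge0$ we have $\frac12(a+s)^2+\frac12(a-s)_+^2\ge a^2+s^2/2$. Therefore
$$\mathbb Ex_{t+1}^2\ge(1-2\eta_t)\,\mathbb Ex_t^2+\eta_t^2/32,$$
and induction gives $\mathbb Ex_t^2\ge\eta_t/64$.

Apply Theorem 1 with $\delta=T^{-2}$. Since $2\beta\le-1-\beta$, it gives $x_t^2\le C\eta_T\log T$ for $T/2\le t\le T$, outside an event of probability $T^{-2}$. For these $t$,
$$\eta_T/64\le\mathbb Ex_t^2\le\sqrt{C\eta_T\log T}\;\mathbb Ex_t+T^{-2}.$$
Thus $\mathbb Ex_t\ge c\sqrt{\eta_T/\log T}$ for large $T$. Average over $t$ and apply Jensen's inequality.

**(e)** The first round alone puts a load of $\eta_1/(2S_T)\ge|\beta|T^\beta/2$ on link 1 in $\bar\mu^T$, and $f(x)\ge x$. ∎
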